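# A SHORT PROOF OF THE INVEXITY CRITERIA FOR $C^{11}$-MAPS

Claude

*Autonomous unpublished manuscript*

This note reproves the two second order criteria of Sach and Phuong for the local $Q$-invexity of a map $F:R^n\to R^k$ with locally Lipschitz derivative. Here $Q$ is a convex cone containing the origin, not necessarily closed or pointed. The necessary and the sufficient parts of the first criterion come from one Taylor inclusion, applied to two different open sets. The second criterion turns out to be a special case of the first.

## 1. Introduction

Put $X=R^n$ and $Y=R^k$, and let $Q\subset Y$ be a convex cone with $0\in Q$. Suppose that $F=(f_1,\dots,f_k)^T:X\to Y$ is differentiable at $x_0$, and write $A=F'(x_0)$. The map $F$ is called *$Q$-invex near $x_0$ with respect to* $\eta:X\to X$ if

$$F(x)-F(x_0)\in A\eta(x)+Q \tag{1.1}$$

for all $x$ in some ball centred at $x_0$.

Invexity goes back to Hanson [5]. Craven [3] formulated it for cones and tested it by second derivatives when the data are of class $C^2$. Sach and Phuong [8] treated maps with locally Lipschitz derivative by means of the generalised Hessian of Hiriart-Urruty, Strodiot and Nguyen [6]. Their Theorem 3.1 concerns a given $\eta$ of the same class, and their Theorem 3.2 concerns the existence of some $\eta$. They prove the two theorems separately, using the nonsmooth Taylor theorem of [6], upper semicontinuity of the generalised Hessian, a stability lemma, and a subsequence argument for each of the four implications.

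Our purpose is to obtain both theorems, in full, with none of these tools. We merge $F$ and $\eta$ into one map, whose Taylor remainder is an average of ordinary Hessians, up to a limit. The remainder is therefore represented by an element of any prescribed open neighbourhood of the set of generalised Hessians. One choice of neighbourhood gives sufficiency and another gives necessity. The second theorem is then the first, applied to the cone $A(X)+Q$ and the map $\eta\equiv0$.

The Taylor inclusion is not new in substance. It is a form of the expansion in [6], and is close to the second order approximations of Allali and Amahroq [1]. We prove it directly, by the Fubini argument which Clarke uses for his mean value theorem [2, Proposition 2.6.5]. The closest work apart from [3, 8] is that of Guerraggio and Luc [4], who use a vector generalised Hessian to give conditions of the same shape for ideal solutions of vector optimisation problems. What this note contributes is the shorter route to the criteria of [8].

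Section 2 fixes the notation and proves the Taylor inclusion. Section 3 states and proves the criteria. Section 4 contains three examples, on which the proofs do not depend.

## 2. Preliminaries

We write $X_0=X\setminus\{0\}$, $B(x,\gamma)$ for a closed ball, and $\operatorname{cone}S=\{\alpha s:\alpha>0,\ s\in S\}$. The positive polar of a cone $K$ is $K^+=\{y:\langle y,z\rangle\geqslant0\ \ \forall z\in K\}$. We use two elementary facts of convex analysis [7, Theorems 6.3 and 14.1]: a convex set $K\subset Y$ satisfies $\operatorname{int}\overline K=\operatorname{int}K$, and a convex cone satisfies $\overline K=K^{++}$.

Let $E$ be the normed space of $n\times n$ matrices. For $D=(D_1,\dots,D_k)\in E^k$, let $D[v,v]\in Y$ have components $v^TD_iv$. For $S\subset E^k$, put $S[v,v]=\{D[v,v]:D\in S\}$. For $N\in E^n$, define $AN\in E^k$ by $(AN)_i=\sum_jA_{ij}N_j$, so that $(AN)[v,v]=A(N[v,v])$.

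A *$C^{11}_{x_0}$-map* is a differentiable map on a neighbourhood of $x_0$ whose derivative is Lipschitz near $x_0$. By Rademacher's theorem, its second derivative exists almost everywhere near $x_0$, and it is bounded there. For a real-valued $f$ of this class, $\partial^2f(x_0)$ is the convex hull of the cluster points of $f''(x)$ as $x\to x_0$ through points where $f''$ exists [6]. The cluster points form a nonempty compact set, so $\partial^2f(x_0)$ is nonempty, compact and convex. As in [8], we put

$$\partial^2F(x_0)=\partial^2f_1(x_0)\times\dots\times\partial^2f_k(x_0).$$

Since $F''$ is bounded and all its cluster points at $x_0$ lie in this set,

$$\operatorname{dist}\big(F''(x),\partial^2F(x_0)\big)\to0\quad\text{as }x\to x_0\text{ outside a null set.} \tag{2.1}$$

The only analytic step of the paper is the following.

**Lemma 2.1.** *Let $H$ be a $C^{11}_0$-map from $X$ to $Y$. Let $P\subset E^k$ be a nonempty compact convex set such that $\operatorname{dist}(H''(z),P)\to0$ as $z\to0$ outside a null set $Z$. Then, for every open set $U\supset P$, there is $\gamma>0$ such that*

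$$H(v)-H(0)-H'(0)v\in\tfrac12U[v,v]\qquad(\|v\|\leqslant\gamma).$$

**Proof:** Choose $\varepsilon>0$ so that the compact convex set $C=\{D:\operatorname{dist}(D,P)\leqslant\varepsilon\}$ lies in $U$. Choose $\gamma>0$ so that $H'$ is Lipschitz on $B(0,2\gamma)$ and $H''(z)$ exists and lies in $C$ for all $z\in B(0,2\gamma)\setminus Z$.

Fix $v\in B(0,\gamma)$. By Fubini's theorem, almost every $a\in B(0,\gamma)$ satisfies $a+tv\notin Z$ for almost every $t\in[0,1]$. For such $a$, the function $t\mapsto H'(a+tv)v$ is Lipschitz, and integration by parts gives

$$H(a+v)-H(a)-H'(a)v=\int_0^1(1-t)\,H''(a+tv)[v,v]\,dt\in\tfrac12C[v,v].$$

The inclusion holds because $2(1-t)\,dt$ is a probability measure and $C[v,v]$ is compact and convex. Now let $a\to0$ through such points. ∎

## 3. Invexity criteria

From now on $F$ is a $C^{11}_{x_0}$-map. Given a $C^{11}_{x_0}$-map $\eta:X\to X$, put

$$b=A\eta(x_0),\qquad Q_0=\overline{\operatorname{cone}}\,(Q+b),\qquad L=A\big(I-\eta'(x_0)\big),$$

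$$P=\{M-AN:\ M\in\partial^2F(x_0),\ N\in\partial^2\eta(x_0)\}.$$

The set $\operatorname{cone}(Q+b)=\{q+\mu b:q\in Q,\ \mu>0\}$ is convex. Hence $Q_0$ is a closed convex cone, and

$$Q_0+\operatorname{int}Q_0\subset\operatorname{int}Q_0\subset\{q+\mu b:q\in Q,\ \mu>0\}. \tag{3.1}$$

**Theorem 3.1** ([8, Theorem 3.1]). *Let $F$ and $\eta$ be $C^{11}_{x_0}$-maps.*

*1. If $F$ is $Q$-invex near $x_0$ with respect to $\eta$, then*

$$(\forall v\in X)\qquad Lv\in Q_0, \tag{3.2}$$

$$(\forall v\in X_0)(\exists D\in P)\qquad D[v,v]\in Q_0. \tag{3.3}$$

*2. If (3.2) holds and*

$$(\forall v\in X_0)(\forall D\in P)\qquad D[v,v]\in\operatorname{int}Q_0, \tag{3.4}$$

*then there is $\lambda:X\to R$ such that $F$ is $Q$-invex near $x_0$ with respect to $\eta_1(\cdot)=\eta(\cdot)+\lambda(\cdot)\eta(x_0)$.*

**Proof:** Define

$$H(v)=F(x_0+v)-F(x_0)-A\eta(x_0+v)+b.$$

Then $H(0)=0$, $H'(0)=L$, and $H''(z)=F''(x_0+z)-A\eta''(x_0+z)$ for almost every small $z$. By (2.1) for $F$ and for $\eta$, Lemma 2.1 applies to $H$ and the compact convex set $P$. Thus, for every open $U\supset P$,

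$$H(v)-Lv\in\tfrac12U[v,v]\qquad\text{for all small }v. \tag{3.5}$$

1. *Sufficiency.* Take

$$U=\{D\in E^k: D[u,u]\in\operatorname{int}Q_0\text{ whenever }\|u\|=1\}.$$

This set is open because the unit sphere is compact, and it contains $P$ by (3.4). For small $v\neq0$, (3.5) and (3.2) give $H(v)\in Q_0+\operatorname{int}Q_0$. By (3.1), $H(v)\in Q+\mu(v)b$ for some number $\mu(v)$. The same holds at $v=0$, with $\mu(0)=0$. This is (1.1) for $\eta_1$, with $\lambda(x_0+v)=\mu(v)-1$. Away from $x_0$ the function $\lambda$ may be chosen arbitrarily.

2. *Necessity.* Invexity says that $H(v)\in Q+b\subset Q_0$ for small $v$. Hence $Lv=\lim_{t\downarrow0}H(tv)/t\in Q_0$ for every $v$, which is (3.2). Consequently,

$$H(v)-Lv=H(v)+L(-v)\in Q_0\qquad\text{for all small }v. \tag{3.6}$$

If (3.3) failed at some $u\in X_0$, the open set

$$U=\{D\in E^k:D[u,u]\notin Q_0\}$$

would contain $P$. Then (3.5), with $v=tu$ and $t>0$ small, would contradict (3.6). ∎

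**Remark 3.1.** The assumption $0\in Q$ enters this proof only at the point $x=x_0$ in the sufficiency part. It is implicit in [8], and cannot be omitted: consider $F(x)=x^2$, $x_0=0$, $\eta\equiv0$ and $Q=(0,\infty)$.

**Remark 3.2.** The proof uses $P$ only through Lemma 2.1. So both parts remain true when $P$ is replaced by the convex hull $P_*$ of the cluster points of $F''(x)-A\eta''(x)$ as $x\to x_0$. This set, a vector generalised Hessian of the kind used in [4], is contained in $P$ and can be strictly smaller (Example 4.2).

For the criterion in which $\eta$ is not prescribed, put

$$\Gamma=A(X)+Q,\qquad Q_1=\{y\in Q^+:\|y\|=1,\ A^Ty=0\},\qquad m(z)=\inf_{y\in Q_1}\langle y,z\rangle,$$

with $\inf\emptyset=+\infty$.

**Theorem 3.2** ([8, Theorem 3.2]). *Let $F$ be a $C^{11}_{x_0}$-map.*

*1. If $F$ is $Q$-invex near $x_0$ with respect to some $\eta$, then*

$$(\forall v\in X_0)(\exists M\in\partial^2F(x_0))\qquad m(M[v,v])\geqslant0. \tag{3.7}$$

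*2. If*

$$(\forall v\in X_0)(\forall M\in\partial^2F(x_0))\qquad m(M[v,v])>0, \tag{3.8}$$

*then $F$ is $Q$-invex near $x_0$ with respect to some $\eta$.*

*No regularity of $\eta$ is assumed or asserted.*

**Proof:** A map $\eta$ satisfying (1.1) exists exactly when $F(x)-F(x_0)\in\Gamma$ near $x_0$. This says that $F$ is $\Gamma$-invex near $x_0$ with respect to the zero map. Apply Theorem 3.1 to the cone $\Gamma$ and the zero map. Then $Q_0=\overline\Gamma$, $P=\partial^2F(x_0)$ and $\eta_1\equiv0$. Condition (3.2) holds because $A(X)\subset\Gamma$.

Since $Q_1$ is the set of unit vectors of $\Gamma^+$, we have $\overline\Gamma=\{z:m(z)\geqslant0\}$. Thus (3.3) is (3.7). Also $m(z+w)\geqslant m(z)-\|w\|$, so $m(z)>0$ implies $z\in\operatorname{int}\overline\Gamma$. Thus (3.8) implies (3.4). ∎

## 4. Examples

In all the examples $x_0=0$. The first shows why Lemma 2.1 uses an average of Hessians.

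**Example 4.1.** Let $X=R$ and $F(x)=(x^3,x^4)^T$. For $v\neq0$, the equality $F(v)=\frac12F''(x)[v,v]$ would require both $x=v/3$ and $x^2=v^2/6$, which is impossible. So the components of a Taylor remainder need not come from a common intermediate point. In [8], formula (3.4) is stated for a single point, but is applied in (3.9) to matrices taken at several points. That step can be completed by extending the stability lemma of [8] to several points. In the proof above the question does not arise.

**Example 4.2.** Let $X=R$, $\eta\equiv0$, $Q=\{y\in R^2:y_1+y_2\geqslant0\}$ and

$$F(x)=(x^2+2x|x|,\ x^2-2x|x|)^T.$$

Then $L=0$ and $Q_0=Q$. The set $P=[-2,6]^2$ contains $(-2,-2)$, so (3.4) fails. However, $P_*$ is the segment joining $(6,-2)$ and $(-2,6)$, which lies in $\operatorname{int}Q$. Hence Remark 3.2 shows that $F$ is $Q$-invex near $0$ with respect to $\eta$.

**Example 4.3.** Sach and Phuong observe [8, Remark 3.4] that (3.8) may hold while (3.4) fails for every $\eta$. This does not conflict with our proof of Theorem 3.2, in which the cone is changed. To see the difference, let $X=R^2$, $F(x)=(x_1,x_2,\|x\|^2)^T$ and $Q=\{(0,0,s)^T:s\geqslant0\}$. For every $\eta$, the cone $Q_0$ lies in a plane of $R^3$, so it has empty interior and (3.4) fails. On the other hand, $\Gamma=R^2\times[0,\infty)$, $Q_1=\{(0,0,1)^T\}$ and $m(F''(0)[v,v])=2\|v\|^2$. Thus (3.8) holds.
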